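\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of Deng's second order necessary condition for optimal control problems with endpoint constraints and convex control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
{\bf Abstract}\quad
Deng proved a second order necessary condition for optimal control problems on a complete Riemannian manifold, with finitely many endpoint constraints and a closed convex control set. The data are $C^2$, the dynamics obey uniform Lipschitz and growth bounds, and the optimal control and the critical direction are square integrable. We give a short proof of the full theorem. The curvature term is read off from the Jacobi equation, in normal coordinates that move with the optimal trajectory. The Lagrange multiplier is a limit of fixed points of explicit self-maps of the unit ball, and one projection inequality gives both the first and the second order condition. A separate argument shows that Deng's hypothesis on the distance from the perturbed control to the control set can be omitted.
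\\[2mm]
{\bf Keywords}\quad Optimal control, Second order necessary condition, Riemannian manifold, Jacobi field, Metric projection
\\[2mm]
{\bf MSC (2020)}\quad 49K15, 49K27, 58E25
\end{quote}

\section{Introduction}

This paper is about a control system on a manifold whose endpoints obey finitely many equations and inequalities, and whose control takes values in a closed convex set. Our aim is a short proof of the second order necessary condition that Deng \cite{D} found for such systems.

Let $M$ be a complete connected Riemannian manifold of dimension $n$, with Levi-Civita connection $\nabla$ and distance $\rho$. Fix $T>0$, integers $j,k\ge0$, a set $U\subset\R^m$, a controlled vector field $f:[0,T]\times M\times U\to TM$, and maps $\phi_0,\dots,\phi_j:M\times M\to\R$ and $\psi:M\times M\to\R^k$. If $k=0$, everything involving $\psi$ is to be omitted. The problem is the following.
\begin{description}
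\item[$(OCP)$] Minimize $\phi_0(y(0),y(T))$ over measurable $u:[0,T]\to U$ and absolutely continuous $y:[0,T]\to M$ such that
\begin{gather}
\dot y(t)=f(t,y(t),u(t))\quad\text{a.e.},\label{state}\\
\phi_i(y(0),y(T))\le0\quad(1\le i\le j),\qquad \psi(y(0),y(T))=0.\notag
\end{gather}
\end{description}

For $M=\R^n$, second order conditions without normality assumptions were given by Gilbert and Bernstein \cite{GB}. Terms that record the bending of a constraint set appear in the work of Kawasaki \cite{K} and Cominetti \cite{Co}; for control problems see Frankowska and Osmolovskii \cite{FO}. Conditions containing the curvature tensor of $M$ are due to Cui, Deng and Zhang \cite{CDZ}, and Deng and Zhang \cite{DZ} treated general endpoint constraints by spike variations. The result we reprove, \cite[Theorem 2.2]{D}, contains both kinds of term. Multi-objective problems were studied later in \cite{D2}.

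The only earlier proof of this theorem that we know is the original one, which has two long parts. The first expands $\exp_{\bar y(t)}^{-1}y(t)$ to second order around the optimal trajectory $\bar y$. It relies on derivatives of $\rho^2$ up to order four, computed in \cite[Lemmas 2.2 and 2.3]{CDZ}. The second is a multiplier rule, proved by contradiction along the lines of \cite{GB}. If two convex sets cannot be separated, a relative interior argument produces a simplex of second order variations, on which Brouwer's theorem restores the equality constraints. The case $k=0$ and the first order condition need further arguments.

We replace both parts. In normal coordinates centred at $\bar y(t)$, equation \eqref{state} becomes an equation in $\R^n$ whose Taylor coefficients follow at once from the Jacobi equation. The multiplier is then constructed directly. A trial multiplier determines a perturbation by one projected gradient step, and that perturbation determines a new trial multiplier, its normalized constraint violation. A fixed point of this map satisfies one inequality, \eqref{key} below, from which all the conclusions follow. No separation argument, choice of simplex, case distinction or measurable selection theorem is needed.

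The ingredients are classical. Taking normalized constraint violations as multipliers is the idea of McShane's penalty proof \cite{Mc}, and a small shift of the cost is used by Clarke \cite{Cl}. Halkin \cite{H} used Brouwer's theorem to prove multiplier rules without continuous differentiability. Combining that theorem with a projection is the standard way to solve variational inequalities \cite[Chapter I]{KS}, and a different fixed point map on multipliers appears in \cite{P}. Moving normal coordinates are also well known; see for example \cite{TW}. Our contribution is the way these devices are combined, chiefly in the proof of Theorem~\ref{rule}.

Section 2 states the results. Section 3 expands the endpoint map. Section 4 constructs the multiplier and completes the proofs.

\section{Statement of the main results}

\subsection{Notations and assumptions}

As in \cite{CDZ,D}, we put $R(X,Y)Z=\nabla_X\nabla_YZ-\nabla_Y\nabla_XZ-\nabla_{[X,Y]}Z$ and $R(X,Y,Z,W)=\langle R(X,Y)Z,W\rangle$. If $\tilde p$ is the vector dual to a covector $p$, the symmetries of $R$ give
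\begin{equation}\label{sym}
p\big(R(Y,X)X\big)=-R(\tilde p,X,Y,X).
\end{equation}
We write $\nabla_x$ for the covariant derivative in the state and $\nabla_u$ for the derivative in the control. On $M\times M$, $\nabla_1$ and $\nabla_2$ act on the first and second argument. When $\rho(x,\hat x)$ is less than the injectivity radii at $x$ and $\hat x$, $L_{x\hat x}$ is parallel translation along the shortest geodesic from $x$ to $\hat x$.

For a subset $S$ of a normed space and $x\in S$, the adjacent cone and the second order adjacent set \cite[Chapter 4]{AF} are
\begin{align*}
T^\flat_S(x)&=\{v:\ \dist_S(x+\ep v)=o(\ep)\text{ as }\ep\to0^+\},\\
T^{\flat(2)}_S(x,v)&=\{\sigma:\ \dist_S(x+\ep v+\ep^2\sigma)=o(\ep^2)\text{ as }\ep\to0^+\}.
\end{align*}
We abbreviate $L^2(0,T;\R^m)$ to $L^2$, and make the following assumptions.
\begin{description}
\item[$(A1)$] $U$ is closed and convex.
\item[$(A2)$] $f$ is measurable in $t$ and $C^2$ in $(x,u)$. There are $K>0$ and $x_0\in M$ such that $|f(t,x_0,u)|\le K$ and, for each $\mathcal T\in\{f,\nabla_xf,\nabla_uf\}$,
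\[
|L_{x\hat x}\mathcal T(t,x,u)-\mathcal T(t,\hat x,\hat u)|\le K\big(\rho(x,\hat x)+|u-\hat u|\big),
\]
for all $t\in[0,T]$, all $u,\hat u\in U$, and all $x,\hat x$ for which $L_{x\hat x}$ is defined.
\item[$(A3)$] $\phi_0,\dots,\phi_j$ and $\psi$ are $C^2$.
\end{description}

Every control direction used below is parallel to the affine hull of $U$. Replacing $\R^m$ by that hull, we may suppose that $U$ is the closure of its interior. Then $(A2)$ bounds all first and second derivatives of $f$ in $(x,u)$, and gives $|f(t,x,u)|\le K(1+\rho(x,x_0))$.

Besides elementary analysis and ordinary differential equations, we use three textbook facts.
\begin{description}
\item[$(B)$] (Brouwer.) A continuous self-map of a closed Euclidean ball has a fixed point.
\item[$(P)$] The nearest point map $\Pi_S$ onto a nonempty closed convex subset $S$ of a Hilbert space is $1$-Lipschitz, and $\langle x-\Pi_Sx,\,h-\Pi_Sx\rangle\le0$ for all $h\in S$.
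\item[$(J)$] (The differential of $\exp:TM\to M$; see \cite[Chapter 10]{L}.) Let $Z$ be a vector field along a curve $c$, both differentiable at $t$. Then $\frac d{dt}\exp_{c(t)}Z(t)=J(1)$, where $J$ solves the Jacobi equation $J''+R(J,\gamma')\gamma'=0$ along $\gamma(s)=\exp_{c(t)}sZ(t)$, with $J(0)=\dot c(t)$ and $J'(0)=\nabla_{\dot c(t)}Z$.
\end{description}

\subsection{Main results}

Fix an optimal pair $(\bar u,\bar y)$ with $\bar u\in L^2$. The symbol $[t]$ means evaluation at $(t,\bar y(t),\bar u(t))$. Derivatives of functions on $M\times M$ are always evaluated at $(\bar y(0),\bar y(T))$. The set of active indices is
\[
I_A=\{0\}\cup\{i\in\{1,\dots,j\}:\ \phi_i(\bar y(0),\bar y(T))=0\}.
\]
For $\ell=(\ell_0,\dots,\ell_j,\ell_\psi)\in\R^{1+j+k}$, let $\cL^\ell=\sum_{i=0}^j\ell_i\phi_i+\ell_\psi\cdot\psi$, and let $p^\ell$ be the covector field along $\bar y$ with
\begin{equation}\label{adj}
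\nabla_{\dot{\bar y}}\,p^\ell=-p^\ell\circ\nabla_xf[t],\qquad p^\ell(T)=\nabla_2\cL^\ell.
\end{equation}
The Hamiltonian is $H(t,x,p,u)=p(f(t,x,u))$. Each of its derivatives at $[t,\ell]$ is $p^\ell(t)$ applied to the corresponding derivative of $f$ at $[t]$. For example, $\nabla_uH[t,\ell](w)=p^\ell(t)(\nabla_uf[t]w)$.

\begin{definition}\label{mult}
A nonzero $\ell\in\R^{1+j+k}$ is a \emph{Lagrange multiplier} if
\begin{enumerate}
\item[(i)] $\ell_i\le0$ for $i\in I_A$, and $\ell_i=0$ for $i\in\{0,\dots,j\}\setminus I_A$;
\item[(ii)] $p^\ell(0)=-\nabla_1\cL^\ell$;
\item[(iii)] $\nabla_uH[t,\ell](w(t))\le0$ a.e., for every $w\in L^2$ with $w(t)\in T_U^\flat(\bar u(t))$ a.e.
\end{enumerate}
\end{definition}

\begin{definition}
Let $v\in L^2$ satisfy $v(t)\in T_U^\flat(\bar u(t))$ a.e., and let $X$ be a vector field along $\bar y$ with
\begin{equation}\label{lin}
\nabla_{\dot{\bar y}}X=\nabla_xf[t]X+\nabla_uf[t]v.
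\end{equation}
The pair $(X,v)$ is a \emph{critical direction} if $\nabla_1\psi(X(0))+\nabla_2\psi(X(T))=0$ and
\begin{equation}\label{crit}
\nabla_1\phi_i(X(0))+\nabla_2\phi_i(X(T))\le0\qquad(i\in I_A).
\end{equation}
We then write $I_0''$ for the set of $i\in I_A$ with equality in \eqref{crit}, and put
\[
\mathcal B=\{\sigma\in L^2:\ \sigma(t)\in T_U^{\flat(2)}(\bar u(t),v(t))\text{ a.e.}\}.
\]
\end{definition}

The second order condition involves the following quadratic form, which is linear in $\ell$:
\begin{align*}
Q^\ell(X,v)={}&\int_0^T\Big\{\nabla_x^2H[t,\ell](X,X)+2\nabla_u\nabla_xH[t,\ell](X,v)\\
&\qquad\quad+\nabla_u^2H[t,\ell](v,v)-R(\tilde p^\ell,X,f[t],X)\Big\}\,dt\\
&+\nabla_1^2\cL^\ell(X(0),X(0))+2\nabla_1\nabla_2\cL^\ell(X(T),X(0))+\nabla_2^2\cL^\ell(X(T),X(T)).
\end{align*}
The last line is the Hessian form of $\cL^\ell$ on $M\times M$, evaluated on $(X(0),X(T))$.

\begin{thm}[Deng]\label{main}
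Assume $(A1)$--$(A3)$. Let $(\bar u,\bar y)$ be optimal for $(OCP)$ with $\bar u\in L^2$, and let $(X,v)$ be a critical direction. Suppose that, for some $\kappa\in L^2(0,T)$ and $\ep_0>0$,
\begin{equation}\label{dom}
\dist_U(\bar u(t)+\ep v(t))\le\ep^2\kappa(t)\qquad\text{for }0\le\ep\le\ep_0\text{ and a.e. }t.
\end{equation}
Then there is a Lagrange multiplier $\ell$, with $\ell_i=0$ for $i\in\{0,\dots,j\}\setminus I_0''$, such that
\begin{equation}\label{second}
\int_0^T\nabla_uH[t,\ell](\sigma(t))\,dt+\frac12Q^\ell(X,v)\le0\qquad\text{for all }\sigma\in\mathcal B.
\end{equation}
\end{thm}

\begin{rem}
This is \cite[Theorem 2.2]{D}. That statement also assumes that $M$ is simply connected, that $\mathcal B\ne\emptyset$, and that $\phi_i$, $\psi$ and their first derivatives obey Lipschitz bounds. We do not use these three assumptions.
\end{rem}

The following supplement is deduced from Theorem \ref{main} in Section \ref{extra}.

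\begin{cor}\label{cor}
Theorem \ref{main} remains true if \eqref{dom} is omitted and its other hypotheses are kept.
\end{cor}

\section{Variations of trajectories}

Choose a parallel orthonormal frame along the Lipschitz curve $\bar y$, and use it to identify each $T_{\bar y(t)}M$ with $\R^n$. Then $\nabla_{\dot{\bar y}}$ becomes $d/dt$. Put $\Theta(t,z)=\exp_{\bar y(t)}z$ for $z\in\R^n$. All constants in this section are independent of $t$. For a bilinear map $B$, we write $B\zeta^2$ for $B(\zeta,\zeta)$.

\begin{lem}\label{chart}
There are $\delta>0$ and a map $F:[0,T]\times\{|z|\le\delta\}\times U\to\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] $F$ is measurable in $t$ and $C^2$ in $(z,u)$, and its derivatives $F'$, $F''$ in $(z,u)$ are bounded.
\item[(b)] If $z(\cdot)$ solves $\dot z=F(t,z,u(t))$, then $y(t)=\Theta(t,z(t))$ solves \eqref{state}.
\item[(c)] At $(t,0,\bar u(t))$ we have $F=0$ and, for $(z,w)\in\R^n\times\R^m$,
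\begin{align*}
F'(z,w)&=\nabla_xf[t]z+\nabla_uf[t]w,\\
F''(z,w)^2&=\nabla_x^2f[t](z,z)+2\nabla_u\nabla_xf[t](z,w)+\nabla_u^2f[t](w,w)+R(f[t],z)z.
\end{align*}
\end{enumerate}
\end{lem}

\begin{proof}
Let $P(t,z)$ be parallel translation from $\Theta(t,z)$ back to $\bar y(t)$ along the geodesic $s\mapsto\Theta(t,sz)$. Define matrices $J_0$, $J_1$ by
\[
P(t,z)J(1)=J_0(t,z)a+J_1(t,z)b,
\]
where $J$ is the Jacobi field along this geodesic with $J(0)=a$ and $J'(0)=b$. The maps $\Theta,P,J_0,J_1$ are smooth functions of $z$ and of the frame at time $t$, and these frames form a compact set. So their $z$-derivatives of each order are bounded for $|z|\le1$.

Translated back to $\bar y(t)$, the Jacobi equation reads $J''(s)=-R_s(J(s),z)z$, where $R_s=R+O(|z|)$ and $R$ is the curvature tensor at $\bar y(t)$. For $|a|,|b|\le1$ this gives $J(s)=a+sb+O(|z|^2)$ on $[0,1]$. If $b=0$, it then gives $J''(s)=-R(a,z)z+O(|z|^3)$. Hence
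\begin{equation}\label{jac}
J_0(t,z)a=a-\tfrac12R(a,z)z+O(|z|^3|a|),\qquad J_1(t,z)=I+O(|z|^2).
\end{equation}
Choose $\delta\le1$ so that $\|J_1-I\|\le\frac12$ for $|z|\le\delta$, and set
\[
G(t,z,u)=P(t,z)f(t,\Theta(t,z),u),\qquad F=J_1^{-1}\big(G-J_0f[t]\big).
\]
The bounds on $f$ give (a). If $z(\cdot)$ is absolutely continuous, so is $y(t)=\Theta(t,z(t))$, and $(J)$ gives $P\dot y=J_0f[t]+J_1\dot z$ a.e. This proves (b).

The function $G-J_0f[t]$ vanishes at $(z,u)=(0,\bar u(t))$, and $J_1^{-1}=I+O(|z|^2)$. So $F$ and $G-J_0f[t]$ have the same derivatives up to order two at that point. Since $s\mapsto\Theta(t,sz)$ is a geodesic, the value and first two derivatives of $s\mapsto G(t,sz,u)$ at $s=0$ are $f$, $\nabla_xf\,z$ and $\nabla_x^2f(z,z)$, evaluated at $(t,\bar y(t),u)$. This holds for every $u\in U$, and together with \eqref{jac} it gives (c).
\end{proof}

We now work in $\R^n$. In the Hilbert space $\X=\R^n\times L^2$, consider the closed convex set
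\[
E=\{(\xi,w)\in\X:\ \bar u(t)+w(t)\in U\text{ a.e.}\},
\]
which contains $0$. For $e=(\xi,w)\in\X$, let $X_e$ solve \eqref{lin} with $w$ in place of $v$ and with $X_e(0)=\xi$. For small $e\in E$, let $z_e$ solve $\dot z=F(t,z,\bar u+w)$ with $z(0)=\xi$. Put
\begin{gather*}
\varphi(a,b)=\big(\phi_0-\phi_0(\bar y(0),\bar y(T)),\,\phi_1,\dots,\phi_j,\,\psi\big)\big(\Theta(0,a),\Theta(T,b)\big),\\
\Phi(e)=\varphi(z_e(0),z_e(T)),\qquad Ae=\varphi'(0)(X_e(0),X_e(T)).
\end{gather*}
Since $(a,b)$ are normal coordinates on $M\times M$, the first two derivatives of $\ell\cdot\varphi$ at $0$ are the differential and the Hessian of $\cL^\ell$. The linear map $A:\X\to\R^{1+j+k}$ is bounded. By \eqref{adj} we have $\frac d{dt}\,p^\ell(X_e)=\nabla_uH[t,\ell](w)$. Therefore, for every $\ell$,
\begin{equation}\label{dual}
\ell\cdot A(\xi,w)=\big(\nabla_1\cL^\ell+p^\ell(0)\big)(\xi)+\int_0^T\nabla_uH[t,\ell](w(t))\,dt.
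\end{equation}

\begin{pro}\label{expand}
The map $\Phi$ is defined and continuous on a neighbourhood of $0$ in $E$, and
\begin{equation}\label{E1}
\Phi(e)=\Phi(0)+Ae+O(|e|^2).
\end{equation}
Given $d=(\xi,v)\in\X$, define $q\in\R^{1+j+k}$ by $\ell\cdot q=\frac12Q^\ell(X_d,v)$ for all $\ell$. Then, along any sequence $\ep\to0^+$,
\begin{equation}\label{E2}
\Phi(\ep d_\ep)=\Phi(0)+\ep Ad_\ep+\ep^2q+o(\ep^2)\qquad\text{whenever }\ep d_\ep\in E\text{ and }d_\ep\to d.
\end{equation}
\end{pro}

\begin{proof}
The map $F$ is Lipschitz in $(z,u)$, and $z_0=0$. By Gronwall's inequality, for small $e,e'\in E$ the solutions stay in $\{|z|<\delta\}$, exist on $[0,T]$, and satisfy $\|z_e-z_{e'}\|_\infty\le C|e-e'|$. So $\Phi$ is continuous.

Let $w$ be the control component of $e$. Since $U$ is convex, Taylor's formula and Lemma \ref{chart}(c) show that $Y=z_e-X_e$ satisfies
\[
\dot Y=\nabla_xf[t]Y+B_e(t)(z_e,w)^2,\qquad Y(0)=0,
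\]
where
\[
B_e(t)=\int_0^1(1-s)\,F''\big(t,sz_e(t),\bar u(t)+sw(t)\big)\,ds.
\]
The maps $B_e(t)$ are uniformly bounded, so $\|Y\|_\infty\le C|e|^2$. By \eqref{adj}, $\nabla_2\cL^\ell(Y(T))=\int_0^Tp^\ell(B_e(z_e,w)^2)\,dt$. Taylor's formula for $\varphi$ now gives, for each $\ell$,
\begin{equation}\label{rem}
\begin{split}
\ell\cdot\big(\Phi(e)-\Phi(0)-Ae\big)={}&\int_0^Tp^\ell\big(B_e(z_e,w)^2\big)\,dt\\
&+\tfrac12\,\ell\cdot\varphi''(0)(X_e(0),X_e(T))^2+o(|e|^2).
\end{split}
\end{equation}
This proves \eqref{E1}.

Now take $e=\ep d_\ep$. Then $X_e/\ep\to X_d$ uniformly, and $(z_e,w)/\ep\to(X_d,v)$ in $L^2(0,T;\R^{n+m})$. Since $B_e$ is bounded, $\ep^{-2}B_e(z_e,w)^2-B_e(X_d,v)^2\to0$ in $L^1$. Every subsequence has a further subsequence along which $(z_e,w)\to0$ a.e., and hence $B_e(t)\to\frac12F''(t,0,\bar u(t))$ a.e. Dominated convergence therefore gives
\[
\ep^{-2}B_e(z_e,w)^2\to\tfrac12F''(t,0,\bar u(t))(X_d,v)^2\quad\text{in }L^1.
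\]
By Lemma \ref{chart}(c) and \eqref{sym}, the right side of \eqref{rem}, divided by $\ep^2$, tends to $\frac12Q^\ell(X_d,v)$. As $\ell$ is arbitrary, \eqref{E2} follows.
\end{proof}

\section{Proof of the main results}

We first prove a multiplier rule in Hilbert space, and then apply it to the map $\Phi$ of Section 3.

\subsection{An optimization problem}

In this subsection, $\X$ is any real Hilbert space and $E\subset\X$ is any closed convex set containing $0$. Let $\Phi=(\Phi_0,\dots,\Phi_j,\Psi)$ be a continuous map from a neighbourhood of $0$ in $E$ to $\R^{1+j+k}$. On this neighbourhood, consider the following problem.
\begin{description}
\item[$(OP)$] Minimize $\Phi_0(e)$ subject to $\Phi_i(e)\le0$ for $1\le i\le j$, and $\Psi(e)=0$.
\end{description}
Below, the index $i$ ranges over $\{0,\dots,j\}$.

\begin{thm}\label{rule}
Suppose that $0$ solves $(OP)$ and $\Phi_0(0)=0$. Let a bounded linear map $A:\X\to\R^{1+j+k}$, a direction $d\in T_E^\flat(0)$ and a vector $q$ satisfy \eqref{E1} and \eqref{E2}. Suppose that $(Ad)_i\le0$ whenever $\Phi_i(0)=0$, and that the last $k$ components of $Ad$ vanish. Then there is a unit vector $\ell\in\R^{1+j+k}$ such that
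\begin{align}
&\ell_i\le0\ \text{ for all }i,\qquad \ell_i=0\ \text{ if }\Phi_i(0)<0\text{ or }(Ad)_i<0,\label{M0}\\
&\ell\cdot Ah\le0\quad\text{for all }h\in T_E^\flat(0),\label{M1}\\
&\ell\cdot(Ah+q)\le0\quad\text{for all }h\in T_E^{\flat(2)}(0,d).\label{M2}
\end{align}
\end{thm}

\begin{proof}
{\it Step 1. A fixed point.} For $\ep>0$, and for $\lambda$ in the closed unit ball of $\R^{1+j+k}$, put
\[
D_\ep(\lambda)=\Pi_{E/\ep}(d+A^*\lambda),\qquad
g_\ep(e)=\big((\Phi_0(e)+\ep^3)^+,\,\Phi_1(e)^+,\dots,\Phi_j(e)^+,\,\Psi(e)\big),
\]
where $r^+=\max\{r,0\}$. Since $0\in E/\ep$, we have $|D_\ep(\lambda)|\le|d|+\|A\|$. Since $0$ solves $(OP)$, the map $g_\ep$ never vanishes. So, for small $\ep$,
\[
\lambda\longmapsto-\frac{g_\ep(\ep D_\ep(\lambda))}{|g_\ep(\ep D_\ep(\lambda))|}
\]
is a continuous self-map of the ball. By $(B)$ it has a fixed point $\ell^\ep$, which is a unit vector. Put $d_\ep=D_\ep(\ell^\ep)$. From now on $\ep\to0^+$ along a sequence for which $\ell^\ep$ converges, and $\ell$ denotes the limit.

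By construction $\ell_i^\ep\le0$. If $\Phi_i(0)<0$, then $\ell_i^\ep=0$ for small $\ep$, because $\ep d_\ep\to0$. Hence
\begin{equation}\label{signs}
\ell^\ep\cdot\Phi(0)=0,\qquad \ell^\ep\cdot Ad\ge0.
\end{equation}
The fixed point equation also gives $\ell^\ep\cdot\Phi(\ep d_\ep)+\ep^3\ell_0^\ep=-|g_\ep(\ep d_\ep)|<0$. Thus $\ell^\ep\cdot\Phi(\ep d_\ep)\le\ep^3$, which we rewrite as
\[
\ell^\ep\cdot Ad_\ep\le\eta_\ep:=\ep^2-\ep^{-1}\,\ell^\ep\cdot\big(\Phi(\ep d_\ep)-\Phi(0)-\ep Ad_\ep\big).
\]
Here $\eta_\ep\to0$ by \eqref{E1}. By $(P)$, we have $\langle d+A^*\ell^\ep-d_\ep,\,x-d_\ep\rangle\le0$ for $x\in E/\ep$. Adding the last two inequalities, we obtain
\begin{equation}\label{key}
\ell^\ep\cdot Ax+|d_\ep-d|^2\le\eta_\ep+\langle d_\ep-d,\,x-d\rangle\qquad\text{for all }x\in E/\ep.
\end{equation}

{\it Step 2. Three choices of $x$.} Since $d\in T_E^\flat(0)$, we can take $x=x_\ep\in E/\ep$ with $x_\ep\to d$. The $d_\ep$ are bounded and $\ell^\ep\cdot Ad\ge0$, so \eqref{key} gives $d_\ep\to d$. Consequently \eqref{E2} applies, and $\eta_\ep/\ep\to-\ell\cdot q$.

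Given $h\in T_E^\flat(0)$, take $x=x_\ep\in E/\ep$ with $x_\ep\to h$. In the limit, \eqref{key} becomes \eqref{M1}. In particular $\sum_i\ell_i(Ad)_i=\ell\cdot Ad\le0$. Each term of this sum is nonnegative, so each vanishes. Together with the signs found in Step 1, this proves \eqref{M0}.

Given $h\in T_E^{\flat(2)}(0,d)$, take $x=d+\ep h_\ep\in E/\ep$ with $h_\ep\to h$. By \eqref{signs} and \eqref{key},
\[
\ell^\ep\cdot Ah_\ep\le\eta_\ep/\ep+\langle d_\ep-d,\,h_\ep\rangle .
\]
In the limit this is \eqref{M2}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pf}

Take $\X,E,\Phi,A$ as in Section 3. Put $d=(X(0),v)$, so that $X_d=X$, and take $q$ as in Proposition \ref{expand}. By Lemma \ref{chart}(b) and the optimality of $(\bar u,\bar y)$, the point $0$ solves $(OP)$.

For $(\xi,w)\in\X$, the function $\Pi_U(\bar u+w)-\bar u$ is measurable and bounded in norm by $|w|$. Therefore
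\[
\dist_E(\xi,w)=\big\|\dist_U(\bar u+w)\big\|_{L^2(0,T)}.
\]
Let $w\in L^2$ satisfy $w(t)\in T_U^\flat(\bar u(t))$ a.e., and let $\sigma\in\mathcal B$. The functions
\[
\ep^{-1}\dist_U(\bar u+\ep w)\qquad\text{and}\qquad \ep^{-2}\dist_U(\bar u+\ep v+\ep^2\sigma)
\]
tend to $0$ a.e. The first is at most $|w|$, and by \eqref{dom} the second is at most $\kappa+|\sigma|$ for $\ep\le\ep_0$. Dominated convergence gives
\[
(\xi,w)\in T_E^\flat(0)\ \text{ for all }\xi\in\R^n,\qquad (0,\sigma)\in T_E^{\flat(2)}(0,d).
\]
In particular $d\in T_E^\flat(0)$. The conditions on $Ad$ in Theorem \ref{rule} hold because $(X,v)$ is critical. Let $\ell$ be the unit vector given by that theorem.

By \eqref{M0}, $\ell$ satisfies Definition \ref{mult}(i), and $\ell_i=0$ for $i\notin I_0''$. We translate the other two conclusions by \eqref{dual}. Taking $h=(\pm\xi,0)$ in \eqref{M1} gives (ii). For $w$ as above, let $\chi$ be the indicator of the set where $\nabla_uH[t,\ell](w(t))>0$. Since $0\in T_U^\flat(\bar u(t))$, we may take $h=(0,\chi w)$ in \eqref{M1}. So this set is null, which is (iii). Finally, \eqref{M2} with $h=(0,\sigma)$ is \eqref{second}.\qed

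\subsection{Proof of Corollary \ref{cor}}\label{extra}

We truncate $v$ and then repair the finitely many linearized constraints. Approximations of this kind are familiar for control sets defined by inequalities; compare \cite{BO}.

In Section \ref{pf}, condition \eqref{dom} was used only to handle elements of $\mathcal B$. So we may assume that $\mathcal B$ contains some $\sigma_0$. The measurable function
\[
\kappa(t)=\sup_{\ep>0}\ep^{-2}\dist_U(\bar u(t)+\ep v(t))
\]
is then finite a.e. Indeed, the quotient is at most $|v(t)|/\ep$, and its upper limit as $\ep\to0^+$ is at most $|\sigma_0(t)|$. Hence the indicators $\chi_N$ of $\{\kappa\le N\}$ increase to $1$ a.e.

Define $\Lambda:L^\infty(0,T)\to\R^{1+j+k}$ by $\Lambda a=A(0,av)$. The subspaces $\Lambda(\chi_NL^\infty)$ increase with $N$, so they equal a fixed subspace $V$ for all $N\ge N_0$. Since $\Lambda\chi_N\to\Lambda1$, the vectors $\Lambda(1-\chi_N)$ lie in $V$ and tend to $0$. A linear right inverse of $\Lambda:\chi_{N_0}L^\infty\to V$ gives functions $c_N\in\chi_{N_0}L^\infty$ with $\Lambda c_N=\Lambda(1-\chi_N)$ and $\|c_N\|_\infty\to0$. For large $N$, the functions $a_N=\chi_N+c_N$ satisfy
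\[
0\le a_N\le2\chi_N,\qquad \Lambda a_N=\Lambda1,
\]
and $a_N\to1$ a.e.

Put $d=(X(0),v)$ and $d_N=(X(0),a_Nv)$. Then $Ad_N=Ad$, so $(X_{d_N},a_Nv)$ is a critical direction with the same set $I_0''$. Replacing $\ep$ by $\ep a_N(t)$ shows that it satisfies \eqref{dom} with the constant $4N$ in place of $\kappa$. The same substitution shows that $a_N^2\sigma\in T_U^{\flat(2)}(\bar u,a_Nv)$ a.e., for every $\sigma\in\mathcal B$. Theorem \ref{main} thus gives unit Lagrange multipliers $\ell^N$, with $\ell_i^N=0$ for $i\notin I_0''$, such that
\[
\int_0^T\nabla_uH[t,\ell^N](a_N^2\sigma)\,dt+\frac12Q^{\ell^N}(X_{d_N},a_Nv)\le0\qquad\text{for all }\sigma\in\mathcal B.
\]
A subsequence of $\ell^N$ converges to a unit vector $\ell$, with $\ell_i=0$ for $i\notin I_0''$. As $p^\ell$ is linear in $\ell$, conditions (i)--(iii) pass to the limit. Moreover $a_Nv\to v$ and $a_N^2\sigma\to\sigma$ in $L^2$, $X_{d_N}\to X$ uniformly, and all coefficients in the last inequality are bounded. Letting $N\to\infty$ along the subsequence gives \eqref{second}.\qed

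\end{document}
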